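\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}
\let\hat\widehat
\let\tilde\widetilde

\title{Replication Approach to Regularization Selection (RepARS):
Sharp Oracle Inequalities for High Dimensional Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The natural benchmark for tuning a graph estimator is the oracle that knows
the true graph and picks the point of the regularization path with the
fewest wrong edges. We present RepARS, a stability-based rule that provably
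attains this benchmark. Suppose that the path has $K$ points and that each
single false edge enters it with probability at most $\theta$. For Gaussian
data in any dimension, and for any estimator computed from the sample
covariance matrix, RepARS matches the Hamming loss of the oracle on the same
subsamples up to a factor $1+o(1)$. Each subsample needs to omit only a
fraction of order $\log K/\log(1/\theta)$ of the data. There is no condition
on sparsity, signal strength, or the dependence between edges. The omitted
fraction is optimal: if it is of smaller order, no procedure is guaranteed
to come within any constant factor of the oracle. For arbitrary
distributions and estimators, with subsamples of $b$ out of $n$
observations, the best possible factor is asymptotically $(n+b)/(n-b)$, and
RepARS attains it. The main tool is a dimension-free hypercontractive
inequality for overlapping sample covariance matrices.
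\end{abstract}

\tableofcontents

\section{Introduction}

Most estimators of a high dimensional undirected graph return a path of
graphs, indexed by a regularization parameter. The graphical lasso
\citep{YL07,FHT08} and neighborhood selection \citep{MB06} are the best
known examples. Theory tells us when the path contains a good graph. The
user still has to find that graph.

\citet{LRW10} proposed to find it by stability. Their method, StARS, refits
the path on subsamples of size $b$ and relaxes the regularization until the
fits begin to disagree. In simulations they measure StARS against an oracle
that sees the true graph and minimizes the number of wrong edges along the
path of a subsample. Their theory leaves two questions open. The first is
whether stability can provably match this oracle; their theorem says that
the selected graph contains the true one, and places no limit on false
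edges. The second is how much data stability must give up. They take
$b=\lfloor10\sqrt n\rfloor$, so the final graph uses a vanishing fraction of
the $n$ observations.

This paper answers both questions. Our rule, RepARS, counts the selected
edges that fail to recur in other subsamples, and uses this count as an
estimate of the number of false edges. We assume that the path has $K$ points
and that each false edge enters it with probability at most $\theta$. The
total number of false edges may be large, and they may depend on each other
in any way. The results are as follows.
\begin{enumerate}
\item For Gaussian data and any estimator based on the sample covariance,
RepARS attains $1+o(1)$ times the Hamming loss of the oracle once
$1-b/n$ exceeds a constant multiple of $\log K/\log(1/\theta)$. Thus $b/n$
may tend to one. The same holds for any distribution if a few observations
cannot force a false edge into the graph (Theorem \ref{thm:oracle} and
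Corollary \ref{cor:sharp}).
\item If $1-b/n$ is of smaller order, no procedure can guarantee any
constant factor, whether or not it is based on stability (Theorem
\ref{thm:block}).
\item For arbitrary distributions and estimators, the optimal factor is
$(n+b)/(n-b)$ for choosing a point of the path, and $n/(n-b)$ if any graph
may be returned (Corollary \ref{cor:sharp} and Theorem \ref{thm:const}).
\end{enumerate}

The closest earlier work is stability selection. \citet{MB10} bound its
expected number of false selections under an exchangeability assumption.
\citet{SS13} remove that assumption by working with variables of low
selection probability, and our assumption is of their type.
\citet{BDB16} treat smaller subsamples, and \citet{MM26} sharpen the bounds by
integrating along the path. These arguments use the independence of disjoint
subsamples, which requires $b\le n/2$. They bound false selections from
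above and make no comparison with an oracle. \citet{SWF13} prove selection
consistency for a rule based on the agreement of two half samples, and
\citet{MBK16} accelerate and generalize StARS.

Among other tuning methods, the extended BIC \citep{FD10} and corrected
approximate cross-validation \citep{LKA26} are consistent when every edge is
strong enough. Oracle inequalities, up to constant or logarithmic factors,
are available for prediction loss \citep{GHV12} and for the $\ell_\infty$
loss of the lasso \citep{CLW16}. \citet{Liu13} controls the false discovery
rate using edge statistics with a known null distribution. We know of no
earlier rule that matches the Hamming oracle of a general graph estimator.

Several ideas in the proofs are borrowed. Counting unreplicated items goes
back to the missing mass estimator of \citet{Good53}. That rare events are
destroyed by a little noise is a classical consequence of
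hypercontractivity. For resampling noise this fails in general;
\citet{KLLM24} show that it survives when no few coordinates have a large
effect, and Theorem \ref{thm:key}(b) is a version of their result. For sample
covariance matrices we use rotation invariance to reduce to the inequality of
\citet{Nelson73}. \citet{EKLM24} make a reduction in the same spirit for
compact groups. Theorem \ref{thm:key}(c) is a tail bound of the kind proved
by \citet{GLSS15}.

Section \ref{sec:graph} fixes notation and Section \ref{sec:method} defines
RepARS. Section \ref{sec:theory} contains the oracle inequalities and the
lower bounds. Section \ref{sec:examples} verifies the assumption for
neighborhood selection and the graphical lasso.

\section{Estimating a Path of Undirected Graphs}
\label{sec:graph}

We observe $X_1,\dots,X_n$, drawn independently from a distribution $P$ on
$\mathbb R^p$. The graph of $P$ has edge set $E$, which consists of the pairs
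$e=(s,t)$ of coordinates that are dependent given all the others. A pair
outside $E$ is called \emph{false}. If $P$ is Gaussian with covariance
$\Sigma$, then $E$ is the off-diagonal support of $\Omega=\Sigma^{-1}$.

Let $\G$ be a grid of $K$ regularization parameters. A \emph{graph estimator}
$\psi$ maps a sample $x$ and a value $\Lambda\in\G$ to an edge set
$\psi^\Lambda(x)$. We require only that $\psi$ is measurable and ignores the
order of the observations. The graphs along the path need not be nested. The
Hamming loss of an edge set $\hat E$ is $|\hat E\triangle E|$, the number of
pairs on which it is wrong.

We call $\psi$ \emph{covariance-based} if it depends on the sample only
through the sample covariance matrix $\hat\Sigma$. For a sample of size $b$,
this matrix has $\nu=b-1$ degrees of freedom when it is centered at the sample
mean, and $\nu=b$ when it is centered at a known true mean. We allow both and
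normalize by $\nu$. With $\lambda=1/\Lambda$, the graphical lasso returns the
off-diagonal support of
\begin{equation}\label{eq:glasso}
\hat\Omega=\argmin_{\Theta\succ0}\Bigl\{\operatorname{tr}(\hat\Sigma\Theta)
-\log\det\Theta+\lambda\sum_{s,t}|\Theta_{st}|\Bigr\}.
\end{equation}
Neighborhood selection solves, for each node $t$,
\begin{equation}\label{eq:nbhd}
\min_{\beta:\,\beta_t=0}\Bigl\{\tfrac12\beta^T\hat\Sigma\beta
-(\hat\Sigma\beta)_t+\lambda\|\beta\|_1\Bigr\},
\end{equation}
and joins two nodes if one selects the other (or, in a variant, if both do).
Both estimators are covariance-based.

\section{Regularization Selection}
\label{sec:method}

Fix a block size $2\le b\le n$ and write $\eps=1-b/n$ for the omitted
fraction. Let $S_1,\dots,S_N$ be subsamples whose index sets are independent
and uniform among the subsets of size $b$. Put
$\hat E_j(\Lambda)=\psi^\Lambda(S_j)$ and
\[
\hat\theta_e(\Lambda)=\frac1N\sum_{j=1}^N\mathbf 1\{e\in\hat E_j(\Lambda)\},
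\qquad M(\Lambda)=\sum_e\hat\theta_e(\Lambda).
\]
So $M$ is the average number of selected edges. The average numbers of false
positives and false negatives, and the average loss, are
\[
V(\Lambda)=\sum_{e\notin E}\hat\theta_e(\Lambda),\qquad
W(\Lambda)=\sum_{e\in E}\bigl(1-\hat\theta_e(\Lambda)\bigr),\qquad
L=V+W=\frac1N\sum_{j=1}^N|\hat E_j\triangle E|.
\]
Thus $L(\Lambda)$ is the conditional risk of reporting one of the $N$ fits at
random. The \emph{oracle loss} is $L^*=\min_\Lambda L(\Lambda)$. Its mean is at
most the smallest Hamming risk that a fixed $\Lambda$ achieves with $b$
observations.

We also allow each subsample its own parameter. In that version $\Lambda$
ranges over $\G^N$, and $\hat E_j(\Lambda)$ uses its $j$th coordinate. Then
$L^*$ is the average loss of an oracle that tunes each subsample separately.
All minima over $\Lambda$ refer to one search set, either $\G$ or $\G^N$, and
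our results hold for both.

\subsection{Existing Methods}

StARS averages $2\hat\theta_e(1-\hat\theta_e)$ over all $\binom p2$ pairs and
increases $\Lambda$ until this average exceeds a fixed cut point $\beta$. The
average is at most $2M(\Lambda)/\binom p2$. Hence the cut point is not crossed
until the fits contain a fraction $\beta/2$ of all pairs, however sparse the
true graph is.

Stability selection keeps the edges whose frequency over half samples exceeds
a threshold. The user chooses the range of $\Lambda$ to meet a budget of false
positives. False negatives play no part in that choice.

\subsection{RepARS: Replication Approach to Regularization Selection}

Fix a threshold $\pi\in\{1/N,\dots,(N-1)/N\}$. Define the set of
\emph{replicated} edges and the \emph{unreplicated mass} by
\[
R(\Lambda)=\{e:\hat\theta_e(\Lambda)>\pi\},\qquad
U(\Lambda)=\sum_{e\notin R(\Lambda)}\hat\theta_e(\Lambda).
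\]
When $\pi=1/N$, the number $NU$ counts the edges that occur in exactly one
fit. Since $M=V+|E|-W$, we have
\begin{equation}\label{eq:identity}
L=|E|+2V-M.
\end{equation}
The term $|E|$ does not depend on $\Lambda$. RepARS substitutes $U$ for $V$ and
selects
\begin{equation}\label{eq:rule}
\hat\Lambda=\argmin_\Lambda\{2U(\Lambda)-M(\Lambda)\}.
\end{equation}
If a single aggregated graph is wanted, it returns, for a small $\delta>0$,
\begin{equation}\label{eq:rule2}
\tilde E=R(\tilde\Lambda),\qquad
\tilde\Lambda=\argmin_\Lambda\{3\delta\,U(\Lambda)-|R(\Lambda)|\}.
\end{equation}
Ties are broken arbitrarily. Both rules use the same $NK$ fits as StARS.

One might expect two subsamples that share most of their observations to make
the same mistakes. The following heuristic suggests why they do not. A standard
normal statistic that crosses a high threshold $z$ overshoots by about $1/z$.
Replacing a fraction $\eps$ of the data pulls it back by about $\eps z$. So the
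crossing is not repeated when $\eps z^2$ is large. The next section proves a
statement of this kind for estimators of arbitrary form.

\section{Theoretical Properties}
\label{sec:theory}

We first show that rare events do not replicate. We then derive the oracle
inequalities, and finally prove that they cannot be improved.

\subsection{Rare Events Do Not Replicate}

\begin{theorem}[Overlapping Subsamples]\label{thm:key}
Let $A$ be a permutation-invariant set of samples of size $b$, with
$t=\PP(S_1\in A)\le\theta<1$.
\begin{enumerate}
\item[(a)] If $P$ is Gaussian and $A$ is determined by the sample covariance
matrix, then for every $p$ and $\Sigma$,
\[
\PP(S_1\in A,\,S_2\in A)\le t\,\bigl(\theta^{\eps/35}+3e^{-b\eps/8}\bigr).
\]
\item[(b)] Let $P$ be arbitrary and $r=\lfloor\frac1{10}\log(1/\theta)\rfloor$.
If the probability of $A$ is still at most $\theta$ when any $r$ or fewer
observations are fixed at arbitrary values, then
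$\PP(S_1\in A,\,S_2\in A)\le 2t\,\theta^{\eps/10}$.
\item[(c)] Let $P$ be arbitrary and let $u$ be the fraction of all $\binom nb$
subsamples that lie in $A$. If $\gamma>0$ and $2\theta^\gamma\le1$, then
$\PP(u\ge b/n+\gamma)\le 2t\,\theta^\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $t>0$.

\medskip\noindent\emph{(a), Step 1: Hermite expansion.}
Fix the two index sets and suppose that they share $a<\nu$ indices. Write the
data matrix, minus its true mean, as $G\Sigma^{1/2}$, where $G$ is an
$n\times p$ standard Gaussian matrix. For $j=1,2$, consider the vectors in
$\mathbb R^n$ supported on the $j$th index set, and summing to zero if
$\nu=b-1$. Let the columns of $Q_j$ be any orthonormal basis of this space, and
set $Z_j=Q_j^TG$. Then $Z_j$ is a $\nu\times p$ standard Gaussian matrix, and
the sample covariance of $S_j$ is $\Sigma^{1/2}Z_j^TZ_j\Sigma^{1/2}/\nu$. So
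$\mathbf 1\{S_j\in A\}=f(Z_j)$ for a function with $f(OZ)=f(Z)$ for all
orthogonal $O$.

By the singular value decomposition we can choose the bases so that
$C=Q_1^TQ_2$ is diagonal with entries in $[0,1]$. Its rank is at most $a$, so
$C\preceq\Pi$ for a coordinate projection $\Pi$ of rank $a$. Let $f_d$ be the
component of $f$ of Hermite degree $d$. Let
$T_d\in(\mathbb R^\nu\otimes\mathbb R^p)^{\otimes d}$ be its symmetric
coefficient tensor, scaled so that $\|T_d\|=\|f_d\|_2$. Then
\begin{equation}\label{eq:mehler}
\EE f(Z_1)f(Z_2)=\sum_d\langle T_d,(C\otimes I_p)^{\otimes d}T_d\rangle
\le\sum_d\langle T_d,(\Pi\otimes I_p)^{\otimes d}T_d\rangle .
\end{equation}
Fixing the $d$ column indices of $T_d$ leaves a tensor
$T\in(\mathbb R^\nu)^{\otimes d}$. By uniqueness of the expansion,
$O^{\otimes d}T=T$ for all orthogonal $O$. In particular $T_d=0$ for odd $d$.

\medskip\noindent\emph{Step 2: invariant tensors.}
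We claim that every such $T$ of order $2k$ satisfies
\begin{equation}\label{eq:tensor}
\langle T,\Pi^{\otimes2k}T\rangle\le\mu_k\|T\|^2,\qquad
\mu_k=\prod_{l=0}^{k-1}\frac{a+2l}{\nu+2l}.
\end{equation}
For a pairing $\sigma$ of $\{1,\dots,2k\}$, let $D_\sigma$ be the tensor whose
entry is one if paired indices agree and zero otherwise. By the first
fundamental theorem for the orthogonal group \citep{Weyl39},
$T=\sum_\sigma v_\sigma D_\sigma$ for some vector $v$. Let $\Gamma(z)$ have
entries $z^{c(\sigma,\tau)}$, where $c(\sigma,\tau)$ is the number of cycles in
the union of the two pairings. Counting indices gives
\[
\|T\|^2=v^T\Gamma(\nu)v,\qquad
\langle T,\Pi^{\otimes2k}T\rangle=v^T\Gamma(a)v .
\]
The spectral decomposition of this matrix is known \citep{CM09,ZJ10}:
\[
\Gamma(z)=\sum_{\kappa}\Bigl[\prod_{(i,j)\in\kappa}(z+2j-i-1)\Bigr]P_\kappa .
\]
Here $\kappa$ runs over the Young diagrams with $k$ boxes, $(i,j)$ is the box in
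row $i$ and column $j$, and the $P_\kappa$ are mutually orthogonal projections
that do not depend on $z$.

We compare eigenvalues. If $\kappa$ has more than $a$ rows, the box $(a+1,1)$
makes the eigenvalue of $\Gamma(a)$ zero, while that of the Gram matrix
$\Gamma(\nu)$ is nonnegative. Otherwise all factors are positive. List the
boxes row by row. The box in position $l+1$ has $2j-i-1\le2l$, and
$(a+y)/(\nu+y)$ increases with $y$. So the ratio of the eigenvalues is at most
$\mu_k$. Hence $\Gamma(a)\preceq\mu_k\Gamma(\nu)$, which proves
\eqref{eq:tensor}.

\medskip\noindent\emph{Step 3: hypercontractivity.}
Put $m=\nu-a$ and $\rho=e^{-m/(6\nu)}$. All factors of $\mu_k$ are at most one,
and those with $l<\nu$ are at most $1-m/(3\nu)$. Thus
$\mu_k\le\rho^{2k}+e^{-m/3}$. The inequality of \citet{Nelson73} states that
$\sum_d\rho^d\|f_d\|_2^2\le\|f\|_{1+\rho}^2$, and here the right side equals
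$t^{2/(1+\rho)}$. Also $2/(1+\rho)-1=\tanh(m/(12\nu))\ge m/(13\nu)$. With
\eqref{eq:mehler} and \eqref{eq:tensor}, this gives
\begin{equation}\label{eq:fixed}
\EE f(Z_1)f(Z_2)\le t\,\bigl(\theta^{m/(13\nu)}+e^{-m/3}\bigr).
\end{equation}
Now average over the index sets. Part (a) is trivial if $b\eps<8$, so assume
$b\eps\ge8$. The variable $b-a$ is hypergeometric with mean $b\eps$. By the
Chernoff bound, it exceeds $b\eps/2$ with probability at least
$1-e^{-b\eps/8}$. In that case $m\ge b\eps/2-1\ge3b\eps/8$, and
\eqref{eq:fixed} is at most $t(\theta^{\eps/35}+e^{-b\eps/8})$. In the other
case we use the bound $t$.

\medskip\noindent\emph{(b)}
For a bounded function $h$ of $b$ independent variables, let $h=\sum_Dh_D$ be
its Hoeffding decomposition. Write $\EE_B$ for integration over the variables
in $B$, and set
\[
\mathsf Th=\sum_D2^{-|D|}h_D,\qquad
\Delta_Bh=\prod_{i\in B}(I-\EE_i)h=\sum_{D\supseteq B}h_D .
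\]
For $h$ with values in a Hilbert space we have
\begin{equation}\label{eq:global}
\EE\|\mathsf Th\|^4\le\sum_B\EE_B\bigl(\EE_{B^c}\|\Delta_Bh\|^2\bigr)^2 .
\end{equation}
Indeed, for one variable write $h=v+Y$ with $v$ constant and $\EE Y=0$. Using
$(x+y)^2\le\frac32x^2+3y^2$,
\[
\EE\|v+\tfrac12Y\|^4=\|v\|^4+\tfrac12\|v\|^2\EE\|Y\|^2
+\EE\bigl(\langle v,Y\rangle+\tfrac14\|Y\|^2\bigr)^2
\le(\EE\|h\|^2)^2+\EE\|Y\|^4 .
\]
For $b$ variables, apply this in the last variable and use induction on each
of the two terms. In the first, view $h$ as a function of the other variables
with values in $L^2$ of the last one; this yields the sets $B$ not containing
$b$. In the second, fix the last variable; this yields the sets containing $b$.

Let $f=\mathbf 1_A$, $g=\sum_{|D|\le r}f_D$ and $h=\sum_{|D|\le r}2^{|D|}f_D$,
so that $\mathsf Th=g$. Only sets with $|B|\le r$ contribute to
\eqref{eq:global}. Fix the variables in such a set. The functions $f_D$ with
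$D\supseteq B$ are orthogonal in the remaining variables. Moreover,
$\Delta_Bf$ is a signed sum of $2^{|B|}$ averages of $f$, each of $L^2$ norm at
most $\sqrt\theta$ by assumption. Hence
$\EE_{B^c}(\Delta_Bh)^2\le4^r\EE_{B^c}(\Delta_Bf)^2\le16^r\theta$. Since
$\sum_B\|\Delta_Bh\|_2^2\le8^r\|g\|_2^2$, we get
\[
\|g\|_4^4\le128^r\theta\|g\|_2^2\le\theta^{1/2}\|g\|_2^2 .
\]
H\"older's inequality gives $\|g\|_2^2=\EE fg\le t^{3/4}\|g\|_4$, and therefore
$\|g\|_2^2\le t\theta^{1/6}$. A given set $D$ of indices of $S_1$ also belongs
to $S_2$ with probability at most $(b/n)^{|D|}$. As $f$ is symmetric,
\[
\PP(S_1\in A,\,S_2\in A)\le\sum_D(b/n)^{|D|}\|f_D\|_2^2
\le t\theta^{1/6}+te^{-\eps(r+1)}\le2t\theta^{\eps/10}.
\]

\medskip\noindent\emph{(c)}
The inequality of \citet{Finner92} states that
$\EE\prod_Ig_I^{w_I}\le\prod_I(\EE g_I)^{w_I}$ if each $g_I\ge0$ depends only on
$(X_i)_{i\in I}$, and the weights $w_I\ge0$ satisfy $\sum_{I\ni i}w_I=1$ for
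every $i$. Let $I$ range over the sets of size $b$, with
$w_I=n/(b\binom nb)$. Let $g_I=1/t$ if the subsample indexed by $I$ lies in
$A$, and $g_I=1$ otherwise. Then $\EE t^{-nu/b}\le2^{n/b}$. By Markov's
inequality, $\PP(u\ge b/n+\gamma)\le t(2t^\gamma)^{n/b}\le2t\theta^\gamma$.
\end{proof}

\subsection{Oracle Inequalities}

Let $\psi^{\G}(x)=\bigcup_{\Lambda\in\G}\psi^\Lambda(x)$ be the set of edges that
appear anywhere on the path. We always assume the first of the following
conditions, with $0<\theta<1$. Either of the other two leads to a sharper result.
\begin{itemize}
\item[(C1)] For every $e\notin E$, $\PP\bigl(e\in\psi^{\G}(X_1,\dots,X_b)\bigr)\le\theta$.
\item[(C2)] $P$ is Gaussian and $\psi$ is covariance-based.
\item[(C3)] The bound in (C1) still holds when any
$\lfloor\frac1{10}\log(1/\theta)\rfloor$ or fewer observations are fixed at
arbitrary values.
\end{itemize}
Condition (C1) concerns one false pair at a time and says nothing about true
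edges. It allows about $\theta\binom p2$ false positives on average. Under the
exchangeability assumption of \citet{MB10}, it holds with
$\theta=\EE|\psi^\G|/(\binom p2-|E|)$. Some condition is necessary: if $\psi$
ignores the data and offers a graph with and without a given edge, the oracle
can tell an arbitrarily weak edge from an absent one.

Summing Theorem \ref{thm:key} over edges would only compare two expectations.
This is not enough, because $V(\Lambda)$ need not be close to its mean. The next
theorem compares the realized quantities.

\begin{theorem}[Uniform Non-replication]\label{thm:uniform}
Assume (C1) and let $0<\delta\le1/3$. With probability at least $1-K\eta/\delta$,
\begin{equation}\label{eq:event}
|R(\Lambda)\setminus E|\le\delta\,V(\Lambda)\quad\text{for all }\Lambda\in\G^N,
\end{equation}
where we may take
\begin{align}
\eta&=24\pi^{-3}\bigl(\theta^{\eps/35}+e^{-b\eps/8}\bigr)
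&&\text{if (C2) or (C3) holds,}\label{eq:eta1}\\
\eta&=\gamma^{-2}\bigl(\theta^\gamma+e^{-2N\gamma^2}\bigr)
&&\text{if }\gamma=(\pi-b/n)/3>0.\label{eq:eta2}
\end{align}
\end{theorem}

\begin{proof}
For $e\notin E$ and a sample $x$ of size $b$, define, with $0/0=0$,
\[
f_e(x)=\max_{\Lambda\in\G}
\frac{\mathbf 1\{e\in\psi^\Lambda(x)\}}{|\psi^\Lambda(x)\setminus E|}.
\]
Then $\sum_{e\notin E}f_e\le K$. Let $k=\pi N$ and fix an integer $1\le l\le k$.
Let $f_e^*$ be the $(l+1)$th largest of $f_e(S_1),\dots,f_e(S_N)$.

Take any $\Lambda\in\G^N$ and any $e\in R(\Lambda)\setminus E$. At least $k+1$
fits contain $e$, and their numbers of false positives add up to at most
$NV(\Lambda)$. So the $(l+1)$th smallest of these numbers is at most
$NV(\Lambda)/(k-l+1)$. It follows that $f_e^*\ge(k-l+1)/(NV(\Lambda))$. Summing
over $e$,
\[
|R(\Lambda)\setminus E|\le\Phi\,V(\Lambda),\qquad
\Phi=\frac N{k-l+1}\sum_{e\notin E}f_e^* .
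\]
The variable $\Phi$ does not depend on $\Lambda$. By Markov's inequality it
suffices to show that $\EE\Phi\le K\eta$.

For $y>0$ consider the level set $A=\{f_e>y\}$. It is contained in
$\{e\in\psi^\G\}$, so its probability $t$ is at most $\theta$. Under (C2) or (C3),
it satisfies the hypothesis of part (a) or (b) of Theorem \ref{thm:key}. Let
$N_A$ be the number of $S_j$ in $A$. Suppose that
\begin{equation}\label{eq:omega}
\PP(N_A>l)\le\omega t
\end{equation}
for all these level sets. Since $f_e^*>y$ exactly when $N_A>l$, integration over
$y$ gives $\EE f_e^*\le\omega\,\EE f_e(S_1)$. Hence
$\EE\Phi\le KN\omega/(k-l+1)$. It remains to choose $l$ and $\omega$.

For \eqref{eq:eta1}, take $l=\lceil k/2\rceil$, so that $N/(k-l+1)\le2/\pi$. We have
\[
\PP(N_A>l)\le\frac{\EE N_A(N_A-1)}{l(l+1)}\le\frac4{\pi^2}\,\PP(S_1\in A,\,S_2\in A).
\]
By Theorem \ref{thm:key}(a) or (b), \eqref{eq:omega} holds with
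$\omega=12\pi^{-2}(\theta^{\eps/35}+e^{-b\eps/8})$.

For \eqref{eq:eta2}, we may assume $2\theta^\gamma\le1$, since otherwise $\eta>1$.
Take $l=\lceil N(\pi-\gamma)\rceil$. Then $N/(k-l+1)\le1/\gamma$ and
$l\ge N(b/n+2\gamma)$. Given the data, $N_A$ is binomial with parameters $N$ and
$u$. When $u<b/n+\gamma$, Hoeffding's inequality gives
\[
\PP(N_A>l\mid u)\le\frac{\EE[N_A\mathbf 1\{N_A>l\}\mid u]}{l+1}
=\frac{Nu}{l+1}\,\PP\bigl(\mathrm{Bin}(N-1,u)\ge l\bigr)
\le\frac u{2\gamma}\,e^{-2N\gamma^2}.
\]
Since $\EE u=t$ and $\gamma<1/3$, Theorem \ref{thm:key}(c) shows that
\eqref{eq:omega} holds with $\omega=\gamma^{-1}(\theta^\gamma+e^{-2N\gamma^2})$.
\end{proof}

If the path is nested, the $i$th false edge to enter has $f_e\le1/i$. The factor
$K$ may then be replaced by $1+2\log p$, however fine the grid. We now come to
the main result.

\begin{theorem}[Oracle Inequality]\label{thm:oracle}
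In the setting of Theorem \ref{thm:uniform}, with probability at least
$1-K\eta/\delta$ the following hold together:
\begin{gather}
(1-\delta)V(\Lambda)\le U(\Lambda)\le V(\Lambda)+\frac\pi{1-\pi}W(\Lambda)
\quad\text{for all }\Lambda,\label{eq:fp}\\
L(\hat\Lambda)\le\frac{1+\pi}{(1-\pi)(1-2\delta)}\,L^*,\label{eq:proper}\\
|\tilde E\triangle E|\le\min_\Lambda\Bigl\{\frac{1+3\delta}{1-\pi}W(\Lambda)
+3\delta\,V(\Lambda)\Bigr\}\le\frac{1+3\delta}{1-\pi}\,L^*.\label{eq:improper}
\end{gather}
\end{theorem}

\begin{proof}
We work on the event \eqref{eq:event}. The false pairs contribute between
$V-|R\setminus E|$ and $V$ to $U$. Each $e\in E\setminus R$ contributes at most
$\pi$ to $U$ and at least $1-\pi$ to $W$. This proves \eqref{eq:fp}, and also
$|E\setminus R|\le W/(1-\pi)$.

By \eqref{eq:identity}, $|E|+2U-M=L+2(U-V)$. So for every $\Lambda$,
\[
(1-2\delta)L\le|E|+2U-M\le\frac{1+\pi}{1-\pi}\,L .
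\]
The value $\hat\Lambda$ minimizes the middle term, which gives \eqref{eq:proper}.

Finally, $3\delta U\ge2\delta V\ge2|R\setminus E|$ and
$|E|-|R|=|E\setminus R|-|R\setminus E|$. So for every $\Lambda$,
\[
|R\triangle E|\le|E|+3\delta U-|R|\le\frac{1+3\delta}{1-\pi}W+3\delta V .
\]
The value $\tilde\Lambda$ minimizes the middle term, which gives \eqref{eq:improper}.
\end{proof}

In asymptotic statements every quantity may depend on $n$, including $p$, $P$
and $\psi$. We let $K\to\infty$; a bounded grid can be padded with repeated points.

\begin{corollary}[Sharp Constants]\label{cor:sharp}
Assume (C1) and $K\to\infty$.
\begin{enumerate}
\item[(i)] Suppose that (C2) or (C3) holds, that $\log(1/\theta)\le b$, and that
\begin{equation}\label{eq:block}
1-\frac bn\ \ge\ \frac{36\log K}{\log(1/\theta)} .
\end{equation}
Take $N=\lceil\log K\rceil$ and $\pi=\delta=1/N$. With probability tending to one,
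both $L(\hat\Lambda)$ and $|\tilde E\triangle E|$ are at most $(1+o(1))L^*$.
\item[(ii)] Let $P$ and $\psi$ be arbitrary. Suppose that $b/n\to\rho<1$ and
$\chi=\min\{N,\log(1/\theta)\}/\log K\to\infty$. Take $\delta=\chi^{-1/4}$ and
$\pi=\lceil N(b/n+3\delta)\rceil/N$. With probability tending to one,
\[
L(\hat\Lambda)\le\Bigl(\frac{1+\rho}{1-\rho}+o(1)\Bigr)L^*,\qquad
|\tilde E\triangle E|\le\Bigl(\frac1{1-\rho}+o(1)\Bigr)L^*.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), $b\eps\ge36\log K$, so \eqref{eq:eta1} gives
$K\eta/\delta\le24N^4(K^{-1/35}+K^{-7/2})\to0$. In (ii), $\gamma\ge\delta$ and
$\pi\to\rho$. For large $\chi$, \eqref{eq:eta2} gives
$K\eta/\delta\le2\chi^{3/4}K^{1-\sqrt\chi}\to0$.
\end{proof}

Theorem \ref{thm:oracle} has three further consequences.

\emph{False discoveries.} By \eqref{eq:fp}, $U/((1-\delta)M)$ bounds the pooled
false discovery proportion $V/M$ for all $\Lambda$ at once. A user who prefers an
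inclusive graph may take the largest $\Lambda$ with $U\le\beta M$, and then
$V\le\beta M/(1-\delta)$. Little is lost, because $U\le V+\pi|E|$. In the setting
of Corollary \ref{cor:sharp}(i), $U/M-V/M\to0$ uniformly over the part of the path
where $M$ is at least a fixed multiple of $|E|$.

\emph{Exact recovery.} There is no additive remainder in \eqref{eq:improper}.
Suppose that $E$ lies somewhere on the path, at a possibly random position, with
probability at least $1-\alpha$. Searching over $\G^N$ then gives
$\PP(\tilde E\ne E)\le N\alpha+K\eta/\delta$. Under (C2) or (C3) one may take $N=2$.

\emph{Failure of (C1).} Let $B$ be the set of false pairs that violate (C1). The
proofs never use the meaning of $E$, so they apply to $E\cup B$. This changes each
loss by at most $|B|$. Hence every bound of the form $CL^*$ above that rests on
(C2) or on \eqref{eq:eta2} holds without (C1) in the form $CL^*+(C+1)|B|$.

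\subsection{Optimality}

The next two theorems apply to all procedures. A procedure may use the raw data,
the subsample indices and extra randomness, and it may know the family of
distributions. We take $L^*$ over $\G$, which gives the stronger statement.
The first theorem shows that \eqref{eq:block} has the right order. It includes
the case $b=n$.

\begin{theorem}[Optimal Block Size]\label{thm:block}
Suppose that $K\to\infty$, $\theta\to0$, $\eps\to0$ and
$\eps\log(1/\theta)=o(\log K)$. Fix $C\ge1$. For all large $n$ there are a dimension
$p$, an estimator $\psi$ and a family of distributions satisfying (C1) and (C2),
with the following property. For every $N$ and every data-dependent graph
$\check E$, some member of the family has
\[
\PP\bigl(|\check E\triangle E|>CL^*\bigr)\ge\frac1{400C}.
\]
\end{theorem}

This also rules out every selector $\check\Lambda$, since the majority vote of
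the fits at $\check\Lambda$ has loss at most $2L(\check\Lambda)$.

\begin{proof}
Let $\mu=4\log(1/\theta)$ and $\zeta=1/(40C)$. Choose $w\to\infty$ with
$\eps\mu=o(w)$, $w=o(\mu)$ and $w=o(\log K)$.

\medskip\noindent\emph{Step 1: one pair.}
Let $P_0$ and $P_1$ be centered bivariate normal laws with unit variances and
correlations $0$ and $r>0$, where $-\frac b2\log(1-r^2)=\mu$. Let $\ell_b$ and
$\ell_n$ be the log-likelihood ratios of $P_1$ to $P_0$ on a subsample and on the
full sample. Under $P_1$, one observation contributes $\mu/b+r(g^2-g'^2)/2$, with
$g,g'$ independent standard normal. So $\ell_b$ has mean $\mu$ and variance
$br^2\le2\mu$, and
\[
\EE_1e^{-(\ell_b-\mu)/4}=(1-r^2/16)^{-b/2}\le e^{\mu/16}.
\]
Its distribution function $F$ is therefore continuous and positive, with
$F(\mu/2)\le e^{-\mu/16}$ and $F(2\mu)\to1$. The difference $Y=\ell_n-\ell_b$ is
independent of $\ell_b$ and has mean and variance $O(\eps\mu)$. Hence
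$\PP_1(|Y|\ge w)\to0$.

If $F(y)<2F(y-w)$ held for all $y\ge\mu/2$, we would get
$F(2\mu)\le2^{\lceil3\mu/(2w)\rceil}e^{-\mu/16}\to0$, a contradiction. So there is a
largest $x\ge\mu/2$ with $F(x)\ge2F(x-w)$. It satisfies
\begin{equation}\label{eq:doubling}
F(x)-F(x-w)\ge\tfrac12F(x),\qquad F(x+jw)\le2^jF(x)\quad(j=1,2,\dots).
\end{equation}

\medskip\noindent\emph{Step 2: the model.}
Take $p=2J$ variables, arranged in $J$ independent pairs. Independently, each pair
has law $P_1$ with prior probability $q$ and law $P_0$ otherwise, where
$q/(1-q)=e^{-x-2w}$. The family consists of the $2^J$ possible distributions, and
it suffices to prove the bound on average over the prior. Let
$K'=\lceil e^{6w}\rceil\le K$. Since $K'q\to0$, we can take $J$ to be a multiple of
$K'$ with $JqF(x)\to\zeta$. Split the pairs into $K'$ classes of equal size.

The $k$th point of the path selects the pairs with $\ell_b>x+3w$, together with the
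pairs of class $k$ that have $\ell_b>x-3w$. The remaining grid points are repeats.
This estimator is covariance-based. It satisfies (C1), because
$\PP_0(\ell_b>x-3w)\le e^{-x+3w}\le\theta$.

We bound $\EE L(k)$ using \eqref{eq:doubling}. The expected number of false negatives
is at most $JqF(x+3w)\le8\zeta+o(1)$. Under $P_0$ the law of $\ell_b$ is
$e^{-y}dF(y)$. So the expected number of false positives is at most
\[
Jq\int_{x+3w}^\infty e^{x+2w-y}\,dF(y)+\frac{Jq}{K'}\,e^{5w}F(x+3w)
\le JqF(x)\Bigl(\sum_{j\ge3}2^{j+1}e^{-(j-2)w}+8e^{-w}\Bigr)\to0 .
\]
Thus $\EE L(k)\le9\zeta$ for all $k$ and large $n$. This holds conditionally on the
subsample indices, which we fix from now on.

\medskip\noindent\emph{Step 3: a hidden edge.}
Call a true edge \emph{hidden} if $x-2w\le\ell_n\le x+w$ and at most a fraction
$\zeta$ of the subsamples have $\ell_b\le x-3w$. By \eqref{eq:doubling}, the first
requirement has $P_1$-probability at least $(\frac12-o(1))F(x)$. For each subsample,
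\[
\PP_1(\ell_n\ge x-2w,\ \ell_b\le x-3w)\le F(x)\,\PP_1(Y\ge w)=o(F(x)).
\]
By Markov's inequality, a true edge is hidden with probability at least $F(x)/3$.
So a hidden edge exists with probability at least $1-e^{-JqF(x)/3}\ge\zeta/4$.

Condition on the position of the first hidden edge, and let $k$ be its class. This
edge contributes at most $\zeta$ to $L(k)$. The conditional law of each other pair
has density at most $1/(1-q)\le2$ with respect to its unconditional law. So the
other pairs contribute at most $18\zeta$ in mean, and at most $36\zeta$ with
probability at least $1/2$. Therefore, with probability at least $\zeta/8$, a hidden
edge exists and $L^*\le37\zeta<1/C$.

\medskip\noindent\emph{Step 4: no procedure finds it.}
Given the data, the labels of the pairs are independent. A pair $e$ with
$\ell_n\le x+w$ has posterior odds at most $e^{-w}$ of being an edge. Hence
\[
\PP(\check E=E,\ e\text{ is hidden})\le e^{-w}\,\PP(e\notin E,\ \check E=E\cup\{e\}).
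\]
The events on the right are disjoint for different $e$. So the probability that
$\check E=E$ and a hidden edge exists is at most $e^{-w}$. We conclude that
$|\check E\triangle E|\ge1>CL^*$ with probability at least
$\zeta/8-e^{-w}\ge1/(400C)$.
\end{proof}

The second theorem shows that both constants in Corollary \ref{cor:sharp}(ii) are
exact. In particular, under (C1) alone the factor $1+o(1)$ requires $b/n\to0$.

\begin{theorem}[Optimal Constants]\label{thm:const}
Suppose that $b/n\to\rho<1$ and $N\to\infty$, and let $\theta\in(0,1)$ be any sequence.
There are an estimator with two grid points and a family of distributions satisfying
(C1) with the following property. For any fixed $C<(1+\rho)/(1-\rho)$, all large $n$
and every selector $\check\Lambda\in\G$, some member has
$\PP(L(\check\Lambda)>CL^*)\ge1/100$. The same holds for $|\check E\triangle E|$, for
every data-dependent graph $\check E$ and any fixed $C<1/(1-\rho)$.
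\end{theorem}

\begin{proof}
Let $J=\lceil1/\theta\rceil$. Take $2J$ independent pairs $(Y,Y')$ of binary variables,
in two classes of size $J$. One pair, chosen uniformly at random, is the only edge. In
that pair $\PP(Y=1)=1/n$, and $Y'$ equals one if $Y=1$ and is a fair coin otherwise. In
every other pair $\PP(Y=1)=1/(nJ)$ and $Y'$ is an independent fair coin. For $k=1,2$,
the $k$th point of the path selects the pairs of class $k$ for which $Y=1$ occurs in the
subsample. Then (C1) holds.

Consider the event that $Y=1$ occurs exactly once in each class, both times with $Y'=1$,
and that one of the two marked pairs is the edge. Since $(1-1/m)^{m-1}\ge1/e$ for all $m\ge2$,
this event has probability at least $e^{-3}/2$. The two marked pairs have the same
likelihood ratio. So, given the data and this event, each is the edge with probability
$1/2$. With conditional probability at least $1/2$, the selector picks the wrong class;
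the same bound holds for the event $\check E\ne E$.

Each marked observation lies in a fraction $\rho+o_P(1)$ of the subsamples. The right
class therefore has loss $1-\rho+o_P(1)$, and the wrong class has loss $1+\rho+o_P(1)$. A
graph other than $E$ has loss at least one. Finally, $e^{-3}/4>1/100$.
\end{proof}

For half samples the two constants are $3$ and $2$. The same values separate proper from
improper hypothesis selection in density estimation \citep{BKM19}.

\section{Examples}
\label{sec:examples}

For Gaussian data, (C2) is automatic for the two estimators of Section \ref{sec:graph}.
We now verify (C1). The usual theory takes $\lambda$ so large that no false edge is
selected \citep{MB06,RWRY11}. Here smaller values are allowed, so the grid can include the
range where false positives are traded against false negatives.

\subsection{Neighborhood Selection}

\begin{proposition}\label{prop:nbhd}
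Let $P$ be Gaussian with $\Sigma_{ss}\le1$ and
$\sum_{u\ne s}|\Omega_{su}|\le(1-\alpha)\Omega_{ss}$ for all $s$, where $\alpha>0$. If all
penalties in the grid are at least $\lambda_0$, then neighborhood selection satisfies the
bound in (C1) with
\[
\theta=2K\bigl(2e^{-\alpha^2\nu\lambda_0^2/4}+e^{-\nu/8}\bigr).
\]
\end{proposition}

\begin{proof}
Write $\hat\Sigma=Z^TZ/\nu$, where $Z$ has independent $N(0,\Sigma)$ rows and columns
$z_1,\dots,z_p$. Fix a false pair $(s,t)$ and a penalty $\lambda$. Solve \eqref{eq:nbhd}
with the extra constraint $\beta_s=0$, and let $v=z_t-Z\beta$ be the residual. It does not
depend on $z_s$. It satisfies $\|v\|\le\|z_t\|$, and $|z_u^Tv|\le\nu\lambda$ for $u\ne s,t$.
If $|z_s^Tv|<\nu\lambda$, then $\beta$ also solves the full problem. All solutions share one
residual, so none of them selects $s$.

We have $z_s=-\sum_{u\ne s,t}(\Omega_{su}/\Omega_{ss})z_u+\xi$, because $\Omega_{st}=0$. Here
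$\xi\sim N(0,I/\Omega_{ss})$ is independent of the columns other than $z_s$, and
$1/\Omega_{ss}\le1$. So $t$ can select $s$ only if $|\xi^Tv|\ge\alpha\nu\lambda$. When
$\|z_t\|^2\le2\nu$, this has conditional probability at most $2e^{-\alpha^2\nu\lambda^2/4}$.
Also $\PP(\|z_t\|^2>2\nu)\le e^{-\nu/8}$. Sum over the grid and over the two orders of the pair.
\end{proof}

Suppose that $\alpha$ is fixed, $\log p=O(n)$, $K\to\infty$, $\log K=o(\log p)$, and
$\lambda_0\ge c\sqrt{\log p/n}$ for an arbitrarily small constant $c>0$. Take
\begin{equation}\label{eq:default}
b=\Bigl\lfloor n\Bigl(1-\sqrt{\log K/\log p}\Bigr)\Bigr\rfloor,\qquad
N=\lceil\log K\rceil,\qquad\pi=\delta=1/N .
\end{equation}
Then (C1) holds with $\theta=p^{-c'}$ for a small $c'>0$, and Corollary \ref{cor:sharp}(i)
applies. RepARS matches the oracle up to $1+o(1)$, with $b/n\to1$ and with no condition on the
degrees or on the weakest edge. The choices \eqref{eq:default} involve no unknown quantity.
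Both simulation models of \citet{LRW10} are diagonally dominant, so they satisfy the hypothesis
of Proposition \ref{prop:nbhd} after a common rescaling of the variables.

\subsection{The Graphical Lasso}

Here we keep only the sparse part of the path: a fit with maximum degree above a cap $D$ is
replaced by the empty graph.

\begin{proposition}\label{prop:glasso}
Let $P$ be Gaussian with $\Omega_{ss}=1$ and $\sum_{u\ne s}|\Omega_{su}|\le a$ for all $s$, where
$a<\sqrt2-1$ is fixed. Let $d$ be the maximum degree of $E$. Suppose that $p\to\infty$ and
$(d+D+1)^2\log p=o(b)$, and that all penalties lie between $c_1\sqrt{\log p/b}$ and
$c_2\sqrt{\log p/b}$ for constants $0<c_1<c_2$. Then, for some $c>0$ and all large $p$, the capped
graphical lasso satisfies (C1) with $\theta=p^{-c}$.
\end{proposition}

\begin{proof}
The optimality conditions of \eqref{eq:glasso} are $\hat\Omega^{-1}=\hat\Sigma+\lambda H$, where
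$|H_{st}|\le1$ and $H_{st}=\operatorname{sign}\hat\Omega_{st}$ on the support. So
$\Delta=\hat\Omega-\Omega$ satisfies
\[
\Delta=-\Omega(\hat\Sigma-\Sigma+\lambda H)(\Omega+\Delta).
\]
The variances are at most $1/(1-a)$. By Bernstein's inequality,
$\|\hat\Sigma-\Sigma\|_{\max}=O(\sqrt{\log p/b})$ with probability at least $1-1/p$. Work on this
event and consider a fit within the cap. Each column of $\Delta$ has at most $d+D+1$ nonzero entries, so
\[
\|\Delta\|_{\max}\le O(\lambda)\bigl(1+(d+D+1)\|\Delta\|_{\max}\bigr).
\]
Since $(d+D+1)\lambda\to0$, we get $\|\Delta\|_{\max}=O(\lambda)$. Therefore, entrywise and uniformly
over the grid,
\[
\Delta=-\Omega(\hat\Sigma-\Sigma)\Omega-\lambda\,\Omega H\Omega+o(\lambda).
\]
If a false pair $(s,t)$ is selected, then $H_{st}\Delta_{st}>0$ and
$H_{st}(\Omega H\Omega)_{st}\ge2-(1+a)^2>0$. This forces
$|(\Omega\hat\Sigma\Omega)_{st}|\ge c'\sqrt{\log p/b}$ for a constant $c'>0$. That entry is the sample
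covariance of two independent normal variables of variance one. By Bernstein's inequality, the event
has probability at most $2p^{-c''}$ for some $c''>0$.
\end{proof}

So \eqref{eq:default} again gives the factor $1+o(1)$ when $K\to\infty$ and $\log K=o(\log p)$.

For other estimators, (C1) can be enforced whenever a level $\theta$ test for a single edge is
available. One deletes from each fit the edges that the test does not detect on that subsample. This
raises $L^*$ by at most the average number of true edges that the test misses. The level needs no
correction for the number of pairs.

\section{Conclusions}

Stability can tune a graph estimator as well as an oracle that knows the graph. It suffices to count
the edges that fail to replicate. For covariance-based estimators with Gaussian data, the cost is a
fraction of order $\log K/\log(1/\theta)$ of the sample, and no method can always do with less. For
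arbitrary distributions and estimators, the cost is the factor $(n+b)/(n-b)$, which arises from edges
that rest on a single observation.

The results have limits. A false edge that the estimator selects systematically looks like a true one,
and it enters the bounds as an additive error. The lower bounds are worst-case over estimators. The
numerical constants in $\eta$ are not optimized, and we have not studied the method experimentally.
On the other hand, Theorems \ref{thm:key}--\ref{thm:oracle} do not use the graph structure. They apply
unchanged to variable selection in regression and to any other procedure that returns a subset of a
finite set.

\end{document}
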